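# Short Proofs for Fair Completion of Indivisible Goods under Restricted Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the completion problem of Prakash HV, Igarashi and Vaish, some indivisible goods already have owners, and the rest must be distributed so that the outcome is fair. We give short, self-contained proofs of three of their theorems, each in its original generality. Completion to an allocation that is envy-free up to one good (EF1) is NP-complete for binary additive valuations, even from a Pareto optimal start. It is also NP-complete for lexicographic valuations. Completion to a maximin share (MMS) allocation, by contrast, is decidable in polynomial time for lexicographic valuations. The last theorem has the longest original proof. We derive it from a closed formula for the maximin share and a single bipartite matching.

## 1 Introduction

A division of indivisible goods often begins with some decisions already made. A will may name the heir to the house, or a degree program may prescribe certain courses. Prakash HV, Igarashi and Vaish [10] call such goods *frozen*, and ask whether the other goods can be distributed so that the whole allocation is fair.

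Their central finding is that restricting preferences helps with threshold-based fairness but not with envy-based fairness. They present it through several theorems. The negative side consists of their Theorem 1, which they introduce as a main result, and its lexicographic counterpart, Theorem 3. The most demanding part of the positive side is their Theorem 5, on maximin shares under lexicographic valuations. We reprove all three.

| Result | Proof in [10] | Proof here |
|---|---|---|
| EF1, binary additive: NP-complete (Theorem 1 of [10]) | Equitable Coloring, with a global count showing that the color agents exhaust the goods | Independent Set, with one agent forced to take goods and no global count |
| EF1, lexicographic: NP-complete (Theorem 3 of [10]) | Rainbow Coloring of padded hypergraphs, with an extra agent for every hyperedge–vertex pair | 3-Coloring, with no padding and no pair agents |
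| MMS, lexicographic: polynomial time (Theorem 5 of [10]) | A recursive algorithm verified by induction, a case analysis of its output, and up to $n+1$ matchings | A closed formula, a two-case lemma, and one matching |

*Table 1: The original proofs and their replacements.*

**Our Contributions.**

- For *binary additive* valuations, we observe that an edge agent cannot be compensated once someone else holds both of its endpoints. The reduction therefore need not control where all the goods go (Theorem 1).
- For EF1 under *lexicographic* valuations, we use three agents per edge. One of them holds neither endpoint, and that agent alone enforces every constraint on the edge (Theorem 2).
- For MMS under *lexicographic* valuations, we express the share as the minimum of $n$ explicit numbers (Proposition 1). The completion problem then becomes one matching problem (Theorem 3).

The saving is smallest for the first result, whose original proof is already short, and largest for the third. We use no lemma of [10]. Our only external ingredients are the NP-completeness of Independent Set and 3-Coloring [6], and the polynomial-time computability of a maximum bipartite matching [7].

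**Related Work.** Several ideas come from [10]. These are the edge and color agents, the use of frozen goods to create envy, and the lexicographic criterion for EF1. They also include the shape of a maximin partition, the distinction between agents served by one good and agents served by a bottom segment of their ranking, and the exchange between agents of the latter kind.

Bouveret et al. [3, Theorem 4.1] reduce Independent Set to envy-free division of a star, using vertex agents, edge agents and one collecting agent. Our first reduction has the same outline. Hosseini et al. [8] describe lexicographic maximin shares without frozen goods and use matchings to find rank-maximal MMS allocations. Teh [11] treats a broader class of valuations, also without frozen goods. The upper bound in our formula is the standard pigeonhole argument for maximin shares (cf. [4]).

Other related work studies the parameterized complexity of envy-free extension [5], the removal of envy by adding goods [1], and initial utilities [2]. We know of no proofs of the three theorems other than those in [10].

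## 2 Preliminaries

**Instances and completions.** There is a set $N$ of $n$ agents and a set $M$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$. The *frozen allocation* $F=(F_1,\dots,F_n)$ consists of disjoint subsets of $M$, and $U$ is the set of goods in none of them. A *completion* is a partition $(C_1,\dots,C_n)$ of $U$, with empty parts allowed. It yields the allocation $A$ with bundles $A_i=F_i\cup C_i$.

**Valuations.** A valuation is *binary additive* if each good is worth $0$ or $1$. The agent *approves* the goods worth $1$.

A valuation is *lexicographic* if the agent has a strict ranking in which each good is worth more than all lower-ranked goods together. Comparisons between bundles then depend only on the ranking. If only rankings are given, we may therefore use the $m$-bit values $2^{m-1},\dots,2,1$. When the agent is clear, $\operatorname{top}(X)$ denotes its highest-ranked good in a nonempty set $X$.

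**Fairness notions.** Agent $i$ has *EF1-envy* towards $j$ if $A_j\neq\emptyset$ and $v_i(A_i)<v_i(A_j\setminus\{g\})$ for all $g\in A_j$. An allocation with no such pair is *EF1* [9]. Following [10], the *maximin share* of agent $i$ is

$$\mu_i=\max_{(C_1,\dots,C_n)}\ \min_{j\in N}\ v_i(F_j\cup C_j),$$

where the maximum ranges over completions. An allocation is *MMS* if $v_i(A_i)\ge\mu_i$ for all $i$.

**Pareto optimality.** An allocation is *Pareto optimal* (PO) if no redistribution of its goods helps some agent and harms none. For $F$, only the frozen goods are redistributed. Under binary additive valuations, PO holds exactly when every good that someone approves is held by an agent who approves it. Indeed, such an allocation maximizes total value, and any other can be improved by moving one good.

**$p$-Completion.** For a property $p$, this problem asks whether some completion yields an allocation with property $p$. We can check EF1 in polynomial time, and likewise PO for binary additive valuations. The problems shown NP-hard below therefore lie in NP.

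## 3 Binary Additive Valuations

**Theorem 1** ([10, Theorem 1]). *Under binary additive valuations, EF1-Completion is NP-complete, and remains so for instances whose frozen allocation is Pareto optimal.*

The frozen goods will force one agent to take $k$ vertices, and the edge agents will object unless those vertices are independent. Recall that Independent Set asks whether a graph $G=(V,E)$ has $k$ pairwise nonadjacent vertices.

*Proof.* Given $(G,k)$, take as goods the vertices and $k+1$ dummies. Two agents $a$ and $b$ approve every good. For each set $K\subseteq V$ that is an edge or a singleton, an agent $w_K$ approves exactly $K$. Freeze the dummies with $b$. This frozen allocation is PO.

In an EF1 completion, $b$ has at least $k+1$ goods, so $a$ has at least $k$, all of them vertices. If they contained an edge $K$, then $w_K$ would value its own bundle at $0$ and that of $a$ at $2$, violating EF1. Hence they are independent.

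Conversely, give an independent set of size $k$ to $a$, and give each other vertex $x$ to $w_{\{x\}}$. Agents $a$ and $b$ each have at least $k$ goods, while no bundle has more than $k+1$. Each $w_K$ approves at most one good in any bundle. So the allocation is EF1. ∎

The allocation in the last paragraph gives every good to an agent who approves it, so it is also PO. The same reduction thus proves the following.

**Corollary 1** ([10, Corollary 1]). *Under binary additive valuations, EF1+PO-Completion is NP-complete.*

## 4 Lexicographic Valuations

**Envy-Freeness Up to One Good.** Suppose $A_i\ne\emptyset$. Agent $i$ prefers a set disjoint from $A_i$ to $A_i$ exactly when that set contains a good ranked above $\operatorname{top}(A_i)$. This gives the following criterion.

> (∗) Agent $i$ has no EF1-envy if and only if the goods it ranks above $\operatorname{top}(A_i)$ lie in pairwise different bundles.

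**Theorem 2** ([10, Theorem 3]). *Under lexicographic valuations, EF1-Completion is NP-complete.*

We reduce from 3-Coloring, which asks whether the vertices of a graph can be given three colors so that adjacent vertices differ.

*Proof.* The vertices are the unallocated goods. Create three *color agents*, and three *guards* for each edge. Every agent owns one frozen good, its *token*. A color agent ranks its token first. The goods that a guard of the edge $xy$ ranks above its token are exactly $x$, $y$ and the tokens of all other guards in the instance. The rankings are otherwise arbitrary.

Given a proper coloring, give each vertex to the agent of its color. Each agent's token is then the top good of its bundle, and the goods ranked above it lie in different bundles. By (∗), the allocation is EF1.

Conversely, take an EF1 completion and an edge $xy$. One of the edge's three guards holds neither $x$ nor $y$, so its token is the top good of its bundle. By (∗), the goods $x$, $y$ and the other guards' tokens lie in pairwise different bundles. Thus $x$ and $y$ belong to two different color agents. Coloring each non-isolated vertex by its owner, and isolated vertices arbitrarily, gives a proper coloring. ∎

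**Maximin Share.** We first compute the share of a fixed agent $i$, writing $v=v_i$ and $\mu=\mu_i$. For any nonempty set of goods $X$ and any set of goods $Y$,

$$v(X)\ge v(Y)\ \text{ and }\ \operatorname{top}(X)\notin Y\quad\Longrightarrow\quad v(\operatorname{top}(X))>v(Y).\tag{1}$$

Indeed, a good of $Y$ ranked above $\operatorname{top}(X)$ would be worth more than $X$. So all goods of $Y$ are ranked below $\operatorname{top}(X)$.

List the frozen bundles as $P_1,\dots,P_n$ with $v(P_1)\le\dots\le v(P_n)$. List the goods of $U$ from best to worst as $g_1,\dots,g_\ell$. Put

$$T_j=\{g_j,g_{j+1},\dots,g_\ell\},\qquad B_j=P_j\cup T_j,$$

with $T_j=\emptyset$ for $j>\ell$. Fix an index $k\in\{1,\dots,n\}$ that minimizes $v(B_k)$.

**Proposition 1.** *For a lexicographic valuation,*

$$\mu=\min_{1\le j\le n}\bigl(v(P_j)+v(T_j)\bigr)=v(B_k).$$

*Moreover, $v(P_j)\ge\mu$ for all $j>k$.*

*Proof.* At most $k-1$ goods of $U$ lie outside $T_k$. In any completion, one of $P_1,\dots,P_k$ receives none of them, and so ends with value at most $v(P_k)+v(T_k)$. Hence $\mu\le v(B_k)$.

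Now consider the completion that adds $g_j$, if it exists, to $P_j$ for each $j<k$, and adds $T_k$ to $P_k$. Its $k$th bundle is $B_k$, and its later bundles receive nothing. Both assertions follow once we show that every bundle is worth at least $v(B_k)$.

We may assume $v(B_k)>0$, so that every $B_j$ is nonempty. Let $j\ne k$. The good $\operatorname{top}(B_j)$ either lies in $P_j$ or equals $g_j$. The latter requires $j<k$, since otherwise $g_k\in B_k$ would be worth more than $B_j$. Thus $\operatorname{top}(B_j)$ lies in the $j$th bundle of the completion, and in particular outside $B_k$. By (1), this good alone is worth more than $B_k$. ∎

Call agent $i$ *needy* if $v_i(F_i)<\mu_i$. Say that $C\subseteq U$ *satisfies* $i$ if $v_i(F_i\cup C)\ge\mu_i$, and that a good $g$ satisfies $i$ if $\{g\}$ does.

**Lemma 1.** *Suppose that $C\subseteq U$ satisfies a needy agent $i$ with a lexicographic valuation. Then some good of $C$ satisfies $i$, or every good of $U\setminus C$ does.*

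*Proof.* Since $i$ is needy, Proposition 1 places $F_i$ among $P_1,\dots,P_k$. So $v(F_i)\le v(P_k)$.

If $v(F_i)=v(P_k)$, a set satisfies $i$ exactly when it is worth at least $v(T_k)$. In particular, every good of $U\setminus T_k$ satisfies $i$. Either $C$ contains such a good, or $C\subseteq T_k$, which forces $C=T_k$. The claim holds in both cases.

If $v(F_i)<v(P_k)$, then $F_i$ is disjoint from $B_k$. Also $v(C)>v(T_k)$, so $\operatorname{top}(C)\notin T_k$. Hence $\operatorname{top}(F_i\cup C)\notin B_k$, and by (1) this good is worth more than $\mu$. As $i$ is needy, it is not in $F_i$. It is therefore a good of $C$ that satisfies $i$. ∎

**Theorem 3** ([10, Theorem 5]). *Under lexicographic valuations, one can decide in polynomial time whether an MMS completion exists, and find one if so.*

We match needy agents to single goods, with one extra vertex standing for whatever is left over.

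*Proof.* Compute the shares by Proposition 1. Let $R$ be the set of needy agents. If $R=\emptyset$, every completion is MMS. If $|R|>|U|$, none is. Otherwise put $s=|U|-|R|+1$, and form a bipartite graph between $R$ and $U\cup\{\star\}$ as follows.

- Join $i$ to $g\in U$ if $g$ satisfies $i$.
- Join $i$ to $\star$ if every $s$-element subset of $U$ satisfies $i$. It suffices to test the $s$ goods of $U$ that $i$ ranks lowest.

We claim that an MMS completion exists if and only if some matching covers $R$.

Given such a matching, give each matched good to its agent. If an agent is matched to $\star$, exactly $s$ goods remain, and we give them to that agent. Otherwise, distribute the remaining goods arbitrarily. Every agent is then satisfied.

Conversely, let $(C_1,\dots,C_n)$ be an MMS completion. Each needy agent $i$ has $C_i\ne\emptyset$. Whenever $C_i$ contains a good that satisfies $i$, match $i$ to one such good. Let $Q$ be the set of needy agents still unmatched. By Lemma 1, each $i\in Q$ is satisfied by every good of $U\setminus C_i$.

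- If $|Q|\ge2$, arrange $Q$ in a cycle. Match each member to a good of $C_j$, where $j$ is the next member.
- If $Q=\{i\}$, then $|C_i|\le s$, because each other needy agent has a good of $U$. Any $s$-element subset of $U$ therefore equals $C_i$ or contains a good outside $C_i$. Either way it satisfies $i$, so we can match $i$ to $\star$.

Each $C_j$ supplies at most one matched good, so we obtain a matching that covers $R$. This proves the claim. Building the graph and finding a maximum matching take polynomial time. ∎

## 5 Conclusion

Under binary additive and lexicographic valuations, the hardness of EF1 completion can be verified one edge at a time. Under lexicographic valuations, the pigeonhole bound on the maximin share is tight, and this reduces MMS completion to one matching problem. We have not revisited the other results of [10], including those on general additive valuations. It would be interesting to know whether Proposition 1 helps with lexicographic MMS+PO-Completion, which [10] leaves open.
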